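# The Dimension of the Shock and the Smoothness of Interior Optimal Plans: A Sharp Threshold for Concave Programs with Several States

Claude

*Autonomous unpublished manuscript*

This paper determines how much noise, measured by dimension, guarantees that optimal plans are smooth. We consider discounted concave programs in reduced form, with $C^\infty$ nondegenerate primitives, interior optima and independent shocks. If the transition shock has full information dimension, the optimal plan is $C^\infty$. If its dimension falls short by $\kappa$ and the optimal dynamics expand at a rate below $\lambda>1$, the value function has at least $\log(1/\kappa)/(2\log\lambda)-C$ derivatives. Our main result is a family of strongly concave programs, with two states and a smoothly distributed taste shock, showing that neither the threshold nor the constant $1/2$ can be improved. In particular, for any $\alpha>0$, an additive shock of dimension arbitrarily close to full can leave the plan outside $C^{1+\alpha}$. *Journal of Economic Literature* Classification Numbers: C61, C65, O41.

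Comparative statics in a dynamic model requires derivatives of the optimal plan. Without uncertainty, few are available. Santos [12] obtains one derivative from strong concavity and interiority, and examples of Araujo [2] and Santos [13] show that higher derivatives may not exist. Blume, Easley and O'Hara [4] found that uncertainty removes this limit: with $C^p$ primitives and $C^p$ shock densities, their plans are $C^{p-2}$. Related results of Amir [1], for growth models, and of Harder and Peitz [8], for a fixed policy, also rest on a smooth transition law.

This paper asks how far the hypothesis on the shock can be weakened. We show that full dimension suffices in the model of Section 1. This covers every density and many singular laws. With two or more states no smaller dimension suffices, even if the planner controls every coordinate of the state, the optimum is always interior, and the shock to the reward has a $C^\infty$ density. In the worst case, a shock of almost full dimension gives no more than the one derivative available without uncertainty. We also find the worst-case rate at which derivatives appear as the dimension becomes full. Section 2 proves the guarantee, Section 3 constructs the examples, and Section 4 discusses optimal growth and the cases left open.

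## 1. THE DECISION MODEL

As in [4], there are two shocks. One enters the transition equation and the other enters the reward. We use the reduced form, in which the next state depends only on the action and the transition shock.

DEFINITION 1. A *program* consists of the following.

(i) A compact convex state space $S\subset\mathbb R^k$, and a compact convex set $\Gamma\subset S\times\mathbb R^l$ whose sections $\Gamma(s)$ are nonempty and vary continuously.

(ii) A *transition shock* $\omega$ with law $\mu$ on a compact set $\Omega\subset\mathbb R^k$, and a *taste shock* $t$ with law $\rho$ on a compact cube $T$, possibly a point. The shocks are independent of each other and over time.

(iii) A continuous reward $U(s,a,t)$, a continuous transition equation $s'=g(a,\omega)\in S$, and a discount factor $0<\beta<1$.

Put $Mv(a)=\int v(g(a,\omega))\,d\mu(\omega)$. The value function is the unique continuous solution of
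$$V(s,t)=\max_{a\in\Gamma(s)}\{U(s,a,t)+\beta M\bar V(a)\},\qquad \bar V(s)=\int V(s,t)\,d\rho(t).$$

ASSUMPTION 1. $U$ is concave in $(s,a)$ and strictly concave in $a$. Either $g$ is affine in $a$, or its coordinates are concave in $a$ and both $U$ and $\Gamma(s)$ are nondecreasing in $s$.

It is then standard [14] that $V(\cdot,t)$ and $M\bar V$ are concave, and that the optimal plan $\pi(s,t)$ is unique and continuous.

ASSUMPTION 2. There are compact sets $K\subset S$, $K_0\subset\operatorname{Int}K$ and $Z\subset\operatorname{Int}\Gamma$ such that $(s,\pi(s,t))\in Z$ and $g(\pi(s,t),\omega)\in K_0$ for all $(s,t,\omega)\in K\times T\times\Omega$.

ASSUMPTION 3. On a neighborhood of $Z\times T\times\Omega$, the functions $U$ and $g$ are $C^\infty$, $D_a^2U$ is negative definite, and $D_\omega g$ is invertible.

By the *data* we mean $\beta$, the sets and the neighborhood just named, a bound on $|U|$, and bounds in that neighborhood on $(D^2_aU)^{-1}$, on $(D_\omega g)^{-1}$, and on the derivatives of $U$ and $g$ up to order three.

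DEFINITION 2. (i) Let $H_h(\mu)$ be the Shannon entropy of $\mu$ on the grid of cubes of side $h$. The lower *information dimension* of $\mu$ [11] and its *deficit* are
$$\dim\mu=\liminf_{h\to0}\frac{H_h(\mu)}{\log(1/h)},\qquad \kappa=k-\dim\mu .$$

(ii) The *order of smoothness* $r(V)$ is the supremum of those $r$ for which $V$ is locally $C^r$ on $\operatorname{Int}K\times T$. For noninteger $r$, $C^r$ is the Hölder class.

(iii) The *expansion rate* $L$ is the supremum over $t$ and $\omega$ of the local Lipschitz constants of $s\mapsto g(\pi(s,t),\omega)$ on $\operatorname{Int}K$.

If every ball of radius $h$ has probability $O(h^d)$, then $\dim\mu\ge d$. Every law with a density has $\kappa=0$. So does a number whose binary digits are independent with biases tending to zero, although its law is singular when the biases are not square summable.

We record what holds for every $\mu$. The action $\pi(s,t)$ remains feasible near $s\in K$. The comparison of Benveniste and Scheinkman [3] therefore gives, for small $h$,
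$$-C|h|^2\le V(s+h,t)+V(s-h,t)-2V(s,t)\le0.\tag{1}$$
So the second derivatives of $\bar V$ are bounded on $\operatorname{Int}K$ in terms of the data. Strong concavity in $a$ makes $\pi$ locally Lipschitz, with $L<\infty$, and the envelope theorem gives $r(V)\ge2$. For $r>2$, the Implicit Function Theorem and the envelope theorem show that the local properties $\bar V\in C^r$, $\pi\in C^{r-1}$ and $V\in C^r$ are equivalent.

Below, $\|\cdot\|$ is the supremum norm. Auxiliary notation is local to each section.

## 2. SMOOTHNESS OF OPTIMAL PLANS NEAR FULL DIMENSION

THEOREM 2.1. *Given Assumptions 1 to 3, let $\lambda>\max(1,L)$. If $\kappa=0$, then $V$ and $\pi$ are $C^\infty$ on $\operatorname{Int}K\times T$. If $\kappa>0$, then*
$$r(V)\ge\frac{\log(1/\kappa)}{2\log\lambda}-C,$$
*where $C$ depends only on $\lambda$ and the data.*

In this section $C$ depends only on the data, and $C_\lambda$ may also depend on $\lambda$. Constants in $O(\cdot)$ may depend on anything except the frequency variables.

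Let $f_h$ be the density of $\omega+hG$, where $G$ is an independent standard normal vector. Define
$$\eta(h)=h+\frac1h\int_0^h\tau\|Df_\tau\|_{L^1}\,d\tau .$$

LEMMA 2.1. (i) *For $F\in C^2_c(\mathbb R^k)$,*
$$\Big|\int\partial_iF\,d\mu\Big|\le\eta(h)\big(2h^{-1}\|F\|+h\|D^2F\|\big).$$

(ii) *For every $\lambda>1$, $\ \limsup_n n^{-1}\sum_{j<n}\eta(\lambda^{-j})^2\le2\lambda^2\kappa$.*

The lemma adapts the relation between dimension and Fisher information in Guionnet and Shlyakhtenko [7, Section 4]. Kittle [9] uses similar entropy bounds for self-similar measures. A proof is in the Appendix.

Choose a smooth cutoff $0\le\chi\le1$, supported in $\operatorname{Int}K$ and equal to one near $K_0$. Put $u=\chi\bar V$, extended by zero. Let $A_1$ be the union of the closed balls of radius $2e$ about the actions $\pi(s,t)$, for $s\in K$ and $t\in T$. We fix $e,m>0$, depending on the data, so that on each ball the actions are feasible, Assumption 3 applies, $D_a^2U\le-mI$, and $\chi(g(a,\omega))=1$ for $\omega\in\Omega$. Thus $Mu=M\bar V$ on $A_1$.

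Let $\mathcal B_R$ be the bounded functions whose Fourier transforms are supported in $|\xi|\le R$. For $R\ge1$ put
$$E(R)=\min_{v\in\mathcal B_R}\|u-v\|.$$
The minimum exists by weak-* compactness. Let $\Pi_R$ be a smooth Fourier cutoff, dilated from a fixed one, equal to one for $|\xi|\le R/2$ and zero for $|\xi|\ge R$. We use three classical facts [10]:

- Bernstein's inequality: $\|D^jv\|\le C_jR^j\|v\|$ for $v\in\mathcal B_R$.
- Jackson's inequality: $\|w-\Pi_Rw\|\le C_jR^{-j}\|D^jw\|$.
- If $E(R)=O(R^{-r})$, then $u\in C^{r'}$ for every $r'<r$.

LEMMA 2.2. *For $R\ge1$ and $\lambda>1$ there is $v\in\mathcal B_R$ with $\|u-v\|\le CE(R)$ and*
$$\sup_{A_1}|M(u-v)|\le E(\lambda R)+C_\lambda\eta(1/R)E(R).\tag{2}$$

*Proof.* Let $v_1\in\mathcal B_R$ and $v_2\in\mathcal B_{\lambda R}$ be best approximations to $u$. Put $v=v_1+\Pi_R(v_2-v_1)$ and $d=v_2-v$. Then $u-v=(u-v_2)+d$ and $\|d\|\le CE(R)$.

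The spectrum of $d$ lies in $R/2\le|\xi|\le\lambda R$. Applying the multipliers $-\sqrt{-1}\,\xi_i/|\xi|^2$, cut off smoothly near this annulus, gives $d=\sum_i\partial_iX_i$ with $\|D^jX_i\|\le C_\lambda R^{j-1}\|d\|$ for $j\le2$.

Let $B$ be $(D_\omega g)^{-1}$ times a cutoff in $\omega$ equal to one near $\Omega$. On $\Omega$,
$$d\circ g=\sum_{i,j}\big[\partial_{\omega_j}(B_{ji}\,X_i\circ g)-(\partial_{\omega_j}B_{ji})\,X_i\circ g\big].$$
Apply Lemma 2.1(i) with $h=1/R$ to the first terms, and use $1/R\le\eta(1/R)$ for the second. This gives $|Md|\le C_\lambda\eta(1/R)\|d\|$ on $A_1$. Q.E.D.

The coefficient of $E(\lambda R)$ in (2) is exactly one, so discounting will absorb this term.

*Proof of Theorem 2.1. Step 1: there is $\kappa_0>0$, depending on the data, such that $\kappa\le\kappa_0$ implies $E(R)=O(R^{-2.6})$.*

In this step $\lambda$ is a free parameter. Define the nonincreasing function
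$$F(R)=R^{-3}+\inf_w\{\|u-w\|+R^{-3}\|w\|_{C^3}\}.$$
By (1) and the inequalities above, $E(R)\le CF(R)\le C'R^{-2}$. Take $v$ from Lemma 2.2. Apply Bernstein's inequality to $v-\Pi_Ru$, and to $v-\Pi_Rw$ for a nearly minimizing $w$. This gives
$$\|v\|_{C^2}\le C,\qquad \|v\|_{C^3}\le CR^3F(R)\le C'R .$$

Write $\eta=\eta(1/R)$. Since $Mu$ is concave on each ball, second differences with step $\sigma/R\le e$ show that, for $|a-\pi(s,t)|\le e$,
$$D^2Mv(a)\le C\big[\sigma^{-2}(\lambda^{-2}+C_\lambda\eta)+\sigma\big]I.$$
Choose $\sigma$ small, then $\lambda$ large, then $\eta_0$ small. For $\eta\le\eta_0$ the right side is at most $(m/2)I$. Consider
$$w(s)=\chi(s)\int\max_{|a-\pi(s,t)|\le e}\{U(s,a,t)+\beta Mv(a)\}\,d\rho(t).$$

The original maximand falls by at least $me^2/2$ from the center of the ball to its boundary. The new one differs from it by at most $CR^{-2}\le C\eta_0^2$. So the new maximizer is interior, unique and nondegenerate.

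Differentiating its first order condition bounds its first derivative in $s$ by $C$ and its second by $C(1+\|v\|_{C^3})$. The envelope theorem then gives $\|w\|_{C^3}\le CR^3F(R)$. By (2) and Jackson's inequality,
$$\|u-w\|\le\beta E(\lambda R)+C_\lambda\eta F(R),\qquad E(\lambda R)\le\|u-w\|+C\lambda^{-3}F(R).$$
Because $\beta<1$, these imply $F(\lambda R)\le(C_\lambda\eta+C\lambda^{-3})F(R)$. With $\lambda$ large enough and $\eta_0$ small enough, the factor is at most $\lambda^{-2.9}$.

By Lemma 2.1(ii), if $\kappa_0$ is small and $n$ is large, then $\eta(\lambda^{-j})\le\eta_0$ for at least nine tenths of the indices $j<n$. At the other indices $F$ does not increase. This proves Step 1.

*Step 2: further derivatives.* Now let $\lambda$ be as in the theorem. Suppose that $u\in C^r$ for a noninteger $r\ge5/2$, and put $r'=r+1/4$. In the spirit of Bony's paralinearization [6], we replace the plan by a smoothed one.

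Convolve $\pi(\cdot,t)$ with a smooth compactly supported kernel of width $R^{-\vartheta}$, where $\vartheta=11/12$. Take the kernel to have integral one and vanishing moments of orders $1,\dots,\lceil r\rceil$. Near the support of $\chi$, uniformly in $t$, the result $\pi_R$ satisfies
$$\pi_R-\pi=O(R^{-\vartheta(r-1)}),\qquad D\pi_R\to D\pi,\qquad D^j\pi_R=O(R^{\vartheta(j-1)})\quad(j\ge1).$$

The loss from using $\pi_R$ for one period is quadratic in $\pi_R-\pi$, and $2\vartheta(r-1)\ge r'$. With $v$ from Lemma 2.2, put
$$w=\chi\int[U(s,\pi_R,t)+\beta Mv(\pi_R)]\,d\rho .$$
Then
$$\|u-w\|\le\beta E(\lambda R)+C_\lambda\eta(1/R)E(R)+O(R^{-r'}).\tag{3}$$

We claim that $w$ is within $O(R^{-j})$ of $\mathcal B_{\lambda R}$ for every $j$. The term containing $U$ has $j$th derivatives $O(R^{\vartheta j})$, so Jackson's inequality handles it.

The other term is a multiple of an average of functions $\chi\cdot(\chi v)\circ\Phi$, where $\Phi=g(\pi_R(\cdot,t),\omega)$. For some fixed $\varepsilon>0$ and all large $R$, we have $(1+\varepsilon)|D\Phi|\le\lambda-\varepsilon$. The Fourier transform of $\chi v$ is bounded, and is $O((|\xi|-R)^{-j})$ for $|\xi|>R+1$. So the frequencies $|\xi|>(1+\varepsilon)R$ contribute less than any power of $1/R$.

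For the remaining $\xi$, consider the Fourier transform of $\chi e^{i\xi\cdot\Phi}$ at a point $\zeta$ with $|\zeta|\ge\lambda R$. The phase $\xi\cdot\Phi(s)-\zeta\cdot s$ has gradient of length at least $\varepsilon|\zeta|/\lambda$, and $j$th derivatives $O(|\zeta|R^{\vartheta(j-1)})$. Each integration by parts gains a factor $O(R^\vartheta/|\zeta|)=O(|\zeta|^{-1/12})$. Integrating over $\xi$ and $\zeta$ proves the claim.

Put $E_n=E(\lambda^n)$. By the claim and (3),
$$E_{n+1}\le b_nE_n+O(\lambda^{-r'n}),\qquad b_n=C_\lambda\eta(\lambda^{-n}),$$
where $C_\lambda$ does not depend on $r$. By Lemma 2.1(ii), there is $C'_\lambda$ such that, for any $q>C_\lambda'\kappa$, we have $\sum_{j<n}b_j^2\le qn$ for large $n$.

A product of $j$ of these $b$'s is at most $(qn/j)^{j/2}$, by the inequality of arithmetic and geometric means. Since $(x/j)^j\le e^x$,
$$E_n=O(\lambda^{-r'n})\Big[1+\sum_{j=1}^n(\lambda^{2r'}qn/j)^{j/2}\Big]=O\big(n\lambda^{-r'n}\exp(\lambda^{2r'}qn/2)\big).$$
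Thus the order of smoothness of $u$ is at least $r+1/8$ whenever $\lambda^{2r+1/2}C'_\lambda\kappa<\frac14\log\lambda$.

Starting from Step 1, we can repeat this improvement as long as that inequality holds. This proves the theorem for $\kappa\le\kappa_0$. For $\kappa>\kappa_0$, enlarge $C$ and use $r(V)\ge2$. Q.E.D.

## 3. LOSS OF SMOOTHNESS BELOW FULL DIMENSION

THEOREM 3.1. *There is an absolute constant $C_0$ with the following property. Let $0<\varepsilon\le1/2$, let $\Lambda$ be an odd integer that is large in terms of $\varepsilon$, and let $0<\delta\le1/2$. There is a program with $k=l=2$, satisfying Assumptions 1 to 3, such that:*

(i) *$\Gamma$ is a product of squares, $g(a,\omega)=a+\omega$, $\rho$ has a $C^\infty$ density, and $U$ is $C^\infty$ and strongly concave in $(s,a)$.*

(ii) *The optimal plan is $C^1$ and everywhere interior, $L<C_0\Lambda$, and the data do not depend on $\delta$.*

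(iii) *$0<\kappa\le\delta^2$, and every disc of radius $h$ has $\mu$-probability $O(h^{2-\varepsilon})$.*

(iv) *$r(V)\le(1+\varepsilon)\big(2+\log(1/\delta)/\log\Lambda\big)$.*

COROLLARY 3.1. *For any $k\ge2$, $d<k$ and $\alpha>0$, there is a strongly concave program satisfying Assumptions 1 to 3, with an additive transition shock of dimension greater than $d$, whose optimal plan is not $C^{1+\alpha}$.*

*Proof.* Take $\delta=1/2$, $\varepsilon$ small and $\Lambda$ large. For $k>2$, add coordinates with rewards $-s_j^2-a_j^2$ and independent uniform shocks. Q.E.D.

COROLLARY 3.2. *For any $c>1/2$ and all sufficiently large $\lambda$, Theorem 2.1 is false with $c/\log\lambda$ in place of $1/(2\log\lambda)$.*

*Proof.* Choose $\varepsilon$ with $1+\varepsilon<2c$. Let $\Lambda$ be the largest odd integer below $\lambda/C_0$. For large $\lambda$, $(1+\varepsilon)/(2\log\Lambda)<c/\log\lambda$. Now let $\delta\to0$ in (iv), using $\log(1/\delta)\le\frac12\log(1/\kappa)$. Q.E.D.

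Two ingredients of the construction are known. A quadratic penalty produces prescribed optimal dynamics, as in Boldrin and Montrucchio [5]. Discounted sums along expanding orbits produce functions of Weierstrass type, as in Yamaguti and Hata [15].

The difficulty is that the planner reacts. We need an oscillation of $V$ to keep a frequency at which $\mu$ has a large Fourier coefficient, and we arrange this with affine dynamics. But each oscillation of $V$ bends the plan. We therefore use the second state to put successive oscillations on disjoint strips. A very small taste shock smooths any oscillation that would enter a strip used at an earlier stage.

It suffices to prove (iv) with $3\varepsilon$ in place of $\varepsilon$. Write $s=(x,y)$, and assume $\Lambda>100$. All cutoff functions are $C^\infty$ with values in $[0,1]$.

### The shocks

Let $N_1$ be a power of four that is large in terms of $\Lambda$ and $\varepsilon$. Put $w_0=1/16$ and
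$$N_{i+1}=4^{N_i},\quad \ell_i=2^{-\sqrt{N_i}},\quad \tau_i=\ell_iN_i^{-3},\quad w_i=\ell_iN_i^{-6},\quad \theta_i=\Lambda^{-2N_i}.$$
The numbers $\ell_i\gg\tau_i\gg w_i\gg\ell_{i+1}$ are powers of two. Also $w_{i+1}<\theta_i\le w_i/4$ and $1/w_i=e^{o(N_i)}$.

The coordinates of $\omega$ are independent. The first is $\omega_1=\sum_{j\ge1}b_j\Lambda^{-j}$, where the integer digits $|b_j|<\Lambda/2$ are independent and
$$\Pr(b_j=b)=\Lambda^{-1}\big(1+2\delta\cos(2\pi b/\Lambda)\big).$$
It is symmetric. For every $n\ge0$,
$$\mathbb E\cos(2\pi\Lambda^n\omega_1)=\prod_{j\ge1}\mathbb E\cos(2\pi b_1\Lambda^{-j})=:\delta'\in[\delta/2,\delta],\tag{4}$$
because the first factor is $\delta$ and the $j$th is at least $\cos(\pi\Lambda^{1-j})$.

The deficit of $\omega_1$ is the relative entropy of a digit from the uniform law, divided by $\log\Lambda$. This is positive and, by the chi-square bound, at most $2\delta^2/\log\Lambda$. Each digit has probability at most $2/\Lambda$, so intervals of length $h$ have probability $O(h^{1-\log2/\log\Lambda})$.

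The second coordinate is $\omega_2=\sum_{i\ge1}(\xi_i-\tau_i)$, where the $\xi_i$ are independent and uniform on $\ell_i\mathbb Z\cap[-w_{i-1},w_{i-1}]$. For every $i$,
$$\omega_2\in\ell_i\mathbb Z-\tau_i+[-2w_i,2w_i].\tag{5}$$
The sum $\xi_1+\dots+\xi_i\in\ell_i\mathbb Z$ determines its terms, so each of its values has probability at most $16\ell_i\prod_{j<i}N_j^6$. For $\ell_i\le h<\ell_{i-1}$, the probability that $\omega_2$ lies in a given interval of length $h$ is therefore
$$O(hN_{i-1}^7)=O(h\log^{14}(1/h)).$$
Thus $\omega_2$ has dimension one, and (iii) follows.

The taste shock has density $f(t_1)f(t_2)$ on $T=[-1,1]^2$. Here $f\in C_c^\infty(-1,1)$ is the convolution of an even density with itself, so that
$$\hat f(\xi)=\int\cos(2\pi\xi t)f(t)\,dt\in[0,1].$$
Let $\chi$ be a cutoff of period one, equal to one within $1/5$ of $\mathbb Z$ and zero at distance $1/4$ or more. The taste shock will be scaled by
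$$\theta(y)=\sum_i\theta_i\,\chi(y/\tau_i).$$
This function has bounded derivatives of all orders, and $\|\theta\|_{C^3}\le1$. Moreover,
$$\theta(y)\le w_i\quad\text{implies}\quad\operatorname{dist}(y,\tau_j\mathbb Z)>\tau_j/5\ \text{ for all }j<i.\tag{6}$$

### The target dynamics

Fix the following smooth functions.

- $d:\mathbb R\to[-5,5]$ is even, with $d(\xi)=|\xi|-5$ for $1\le|\xi|\le9$. It is at most $-4$ for $|\xi|\le1$, at least $4$ for $|\xi|\ge9$, and equal to $5$ for $|\xi|\ge10$.
- $\gamma$ is a cutoff equal to one on $[-2,2]$ and zero outside $[-3,3]$.
- $m(y)$ is $0$ for $|y|\le1$ and $1/2$ for $|y|\ge2$.
- $p_2:\mathbb R\to[-5,5]$ has compact support, and $p_2(y)=y$ for $|y|\le3$.

Let $J=\lfloor\Lambda/100\rfloor$, and let $\iota_j$ run periodically through $0,0,1,-1$. Define
$$p_1(x,y)=5+\gamma(y)\sum_{j=1}^{4J}\big[d(\Lambda x-22j-\iota_jm(y))-5\big],$$
$$P(s,t)=(p_1(x,y),p_2(y))+\theta(y)t .$$
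The summands have disjoint supports, and $p_1=5$ outside $Q=[-1,1]\times[-3,3]$. The values of $P$ lie in $[-6,6]^2$. Also $|D_sP|\le C\Lambda$ and $|D_s^2P|\le C\Lambda^2$, with $C$ absolute.

For a function $\Psi$ on the plane, write
$$\mathcal A\Psi(s)=\int\Psi(P(s,t))\,d\rho(t),\qquad c_n\Psi(y)=\int\Psi(x,y)\cos(2\pi\Lambda^nx)\,dx .$$
Where $\theta(y)>0$, the change of variables used in [4] moves all derivatives onto $f$. Hence
$$|D^j\mathcal A\Psi(s)|\le C_{j,\Lambda}\,\theta(y)^{-j}\|\Psi\|.\tag{7}$$

LEMMA 3.1. *If $\Psi$ is continuous and vanishes for $|x|\ge2$, then*
$$c_{n+1}\mathcal A\Psi(y)=k_n(y)\,\hat f(\Lambda^n\theta(y))\ \mathbb E\,c_n\Psi(y+\theta(y)t_2),$$
*where $k_n(y)=(4J/\Lambda)\big(1+\cos(2\pi\Lambda^nm(y))\big)$. We have $0\le k_n\le1$, and $k_n\ge1/25$ on $[-1,1]$.*

*Proof.* Fix $y$ and put $h(z)=\mathbb E\,\Psi(z+\theta t_1,p_2+\theta t_2)$. This function vanishes for $|z|\ge3$, and $\mathcal A\Psi=h\circ p_1$. Change variables in each summand of $p_1$. Since $d$ is even,
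$$c_{n+1}\mathcal A\Psi(y)=\frac1\Lambda\sum_{j=1}^{4J}\cos(2\pi\Lambda^n\iota_jm)\int h\big(5+\gamma(y)(d(\xi)-5)\big)\cos(2\pi\Lambda^n\xi)\,d\xi .$$
The factor before the integral is $k_n/2$. It vanishes for $|y|\ge2$, because $\Lambda$ is odd. For $|y|\le2$ we have $\gamma=1$ and $p_2=y$, and the integral equals $2\int h(z)\cos(2\pi\Lambda^nz)\,dz$. The symmetric shift $\theta t_1$ contributes the factor $\hat f(\Lambda^n\theta)$. Q.E.D.

Let $B=C_1\Lambda^2$ and $\beta=1/(4B)$, where $C_1$ is a large absolute constant. Define
$$\mathcal N\psi(z)=\max_{a\in\mathbb R^2}\{\psi(a)-\tfrac12|a-z|^2\},\qquad \mathcal S\varphi=\mathcal A\mathcal N(\beta M\varphi).$$

If $\psi\in C_c^2$ and $\|D^2\psi\|\le1/2$, the maximand is strictly concave. Its maximizer is $a=(I-D\psi)^{-1}(z)$, and $D\mathcal N\psi(z)=a-z=D\psi(a)$. So $\mathcal N\psi$ is as smooth as $\psi$, vanishes outside the support of $\psi$, and satisfies $\|D^2\mathcal N\psi\|\le2\|D^2\psi\|$.

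Consequently, if $\varphi$ is supported in $Q$ and $\|\varphi\|_{C^2}\le1$, then $\mathcal S\varphi$ is supported in $Q$ and
$$\|D\mathcal S\varphi\|\le\frac{\|D\varphi\|}{2\Lambda},\qquad \|\mathcal S\varphi\|_{C^2}\le\tfrac12\|\varphi\|_{C^2}.\tag{8}$$
Also $\mathcal S0=0$, and $\mathcal N$ is nonexpansive in the supremum norm, so $\mathcal S$ is a $\beta$-contraction.

### The program

We now construct a function $\varphi$ that is rough although $\varphi-\mathcal S\varphi$ is smooth. Put
$$X=\frac1{\beta\delta'}\in[\Lambda^2,\,8C_1\Lambda^2/\delta],\qquad \alpha_i=X^{-\varepsilon N_i}.$$
We need three more kinds of cutoff.

- $\zeta_i(y)=\zeta(\theta(y)/w_i)$, where $\zeta$ equals one on $[0,1/2]$ and zero on $[1,\infty)$.
- $e_i(y)$ equals one within $\tau_i/100$ of $\ell_i\mathbb Z$ and zero beyond distance $\tau_i/50$. Its $j$th derivative is $O(\tau_i^{-j})$.
- $e_0(x)$ is not identically zero and is supported in $[-1/8,1/8]$.

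For $i\ge1$ and $0\le n\le N_i^2$, define
$$\varphi_{i,0}=\alpha_i\,e_0(x)\gamma(y)\zeta_i(y)e_i(y),\qquad \varphi_{i,n+1}=\zeta_i\,\mathcal S\varphi_{i,n}.$$
Then put
$$\Phi_i=\sum_{j\le i}\sum_{n=0}^{N_j^2}\varphi_{j,n},\qquad \varphi=\lim_i\Phi_i .$$

Each piece $\varphi_{i,n}$ is $C^\infty$ and supported in $Q$. The $j$th derivative of $\zeta_i$ is $O(w_i^{-j})$, so induction from (8) gives
$$\|\varphi_{i,n}\|\le\alpha_i\beta^n,\qquad \|D\varphi_{i,n}\|\le C\alpha_iw_i^{-1}\Lambda^{-n},\qquad \|\varphi_{i,n}\|_{C^2}\le C\alpha_iw_i^{-2}2^{-n}.\tag{9}$$
For large $N_1$ the $C^2$ norms sum to at most one, and $\|D\varphi_{i,n}\|<w_i$. In particular $\varphi\in C^2$.

The support of $\varphi_{i,n}$ lies in $\{\theta\le w_i\}$. By (5) and induction, it also lies in the strips
$$\operatorname{dist}(y,\ell_i\mathbb Z+n\tau_i)\le\tau_i/50+3nw_i\le\tau_i/25\qquad(n\le N_i^2+1).\tag{10}$$
For $n\le N_i^2$, the support of $M\varphi_{i,n}$ has its second coordinate within $\tau_i/20$ of $\ell_i\mathbb Z+(n+1)\tau_i$. These cosets are distinct because $(N_i^2+2)\tau_i<\ell_i$. Together with (6), this shows that the support of $\varphi_{i,n}$ is at distance at least $\tau_i/10$ from the support of every other piece.

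LEMMA 3.2. *The function $R=\varphi-\mathcal S\varphi$ is $C^\infty$, and $\|R\|_{C^3}\le1$ for large $N_1$.*

*Proof.* Put $\Delta_i=\mathcal S\Phi_i-\mathcal S\Phi_{i-1}$, with $\Phi_0=0$. Let $s\in Q$ satisfy $\theta(y)\le w_i$, and let $z=P(s,t)$. By (6), the disc of radius $w_i$ about $z$ misses the support of every $M\varphi_{j,n}$ with $j<i$. It meets the support of at most one $M\varphi_{i,n}$.

The maximizer associated with that one piece, or with the zero function if there is none, lies inside the disc. It is therefore a critical point of the maximand associated with $\Phi_i$. By strict concavity it is the global maximizer. In the same way $\mathcal N(\beta M\Phi_{i-1})(z)=0$. Hence
$$\zeta_i\Delta_i=\sum_{n=0}^{N_i^2}\zeta_i\,\mathcal S\varphi_{i,n}=\sum_{n=0}^{N_i^2}\varphi_{i,n+1}.$$
The sum defining $R$ now telescopes:
$$R=\sum_i\big[\varphi_{i,0}-\varphi_{i,N_i^2+1}-(1-\zeta_i)\Delta_i\big].$$

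On the support of $1-\zeta_i$ we have $\theta\ge w_i/2$, and $\Delta_i=\mathcal A\Psi$ for some $\Psi$ with $\|\Psi\|\le\alpha_i$. On the support of $\varphi_{i,N_i^2+1}$ we have $\theta\ge\theta_i$, by (10). By (7) and (9), the $i$th bracket has $C^j$ norm at most
$$C_{j,\Lambda}\big(\alpha_iw_i^{-j}+\Lambda^{2jN_i}\beta^{N_i^2}\big).$$
These bounds are summable for every $j$. For $j=3$ the sum tends to zero as $N_1\to\infty$, uniformly in $\delta$. Q.E.D.

Take $S=[-10,10]^2$, $\Gamma=S\times[-8,8]^2$, $\Omega=[-\frac12,\frac12]^2$ and
$$U(s,a,t)=R(s)-\frac B2|s|^2-\frac12|a-P(s,t)|^2+\frac18\int|a+\omega|^2\,d\mu(\omega).$$
The second derivative of $U$ in a direction $(\dot s,\dot a)$ is at most $-\frac14|\dot a|^2-(B-C\Lambda^2)|\dot s|^2$, with $C$ absolute. So $U$ is strongly concave for large $C_1$.

Since $\varphi=R+\mathcal S\varphi$ and $\beta B/2=1/8$, substitution shows that the Bellman equation is solved by
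$$V=R-\tfrac B2|s|^2+\mathcal N(\beta M\varphi)\circ P,\qquad \bar V=\varphi-\tfrac B2|s|^2,$$
with optimal plan
$$\pi=P+D\mathcal N(\beta M\varphi)\circ P\in[-7,7]^2.$$
Assumption 2 holds with $K=[-9,9]^2$, $K_0=[-8,8]^2$ and $Z=K\times[-7,7]^2$. This proves (i) and (ii).

If desired, adding $c\cdot(s-\beta a)$ for a large vector $c$, and then a constant, makes $U$ increasing in $s$ and positive. The plan is unchanged.

### The loss of derivatives

Put $q_n(y)=\zeta_i(y)k_n(y)\hat f(\Lambda^n\theta(y))\in[0,1]$. Let $Y_m$ be the Markov chain
$$Y_{m+1}=Y_m+\theta(Y_m)t_2+\omega_2,$$
with fresh shocks at each step. The next lemma says that enough paths avoid the strips used at earlier stages. It is proved in the Appendix.

LEMMA 3.3. *For each $i$, with $N=N_i$, there is a starting point $Y_0$ such that*
$$\mathbb E\Big[(\gamma\zeta_ie_i)(Y_N)\prod_{m=0}^{N-1}q_{N-1-m}(Y_m)\Big]\ge3^{-i}150^{-N}.$$

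*Proof of Theorem 3.1*(iv). Suppose that $V\in C^r$ for a noninteger $r$ with $\Lambda^r\ge X^{1+2\varepsilon}$. Then $r>2$ and $\varphi\in C^r$.

Drop the index $i$ from $N_i$, $\alpha_i$ and $\varphi_{i,n}$. Write $\lesssim$ for an inequality that holds up to a factor $e^{o(N)}$ as $i\to\infty$, uniformly in $n\le N$.

By the separation of supports, $\varphi_n$ is $\varphi$ times a cutoff of scale $\tau_i$. So $\|\varphi_n\|_{C^r}\lesssim1$. Put $\psi_n=\beta M\varphi_n$. Then $\|\psi_n\|_{C^r}\lesssim1$, and $\|D\psi_n\|\lesssim\alpha\Lambda^{-n}$ by (9).

Differentiating $\max_a\{\psi_n(a)-|a-z|^2/(2\sigma)\}$ in $\sigma$ gives
$$H_n:=\mathcal N\psi_n-\psi_n=\frac12\int_0^1|G_\sigma|^2\,d\sigma,\qquad G_\sigma=D\psi_n\circ(I-\sigma D\psi_n)^{-1}.$$
Since $\|D^2\psi_n\|\le1/2$, the chain rule bounds $\|G_\sigma\|_{C^{r-1}}$ by a polynomial in $\|\psi_n\|_{C^r}$. The standard product inequality $\||G|^2\|_{C^{r-1}}\le C_r\|G\|\|G\|_{C^{r-1}}$ then yields
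$$\|H_n\|\lesssim\alpha^2,\qquad \|H_n\|_{C^{r-1}}\lesssim\alpha\Lambda^{-n}.$$
The functions $H_n$ have a common compact support, so
$$\|c_nH_n\|\lesssim\alpha\min(\alpha,\Lambda^{-rn}).\tag{11}$$

Put $u_n=\alpha^{-1}X^nc_n\varphi_n$. By (4) and the symmetry of $\omega_1$, we have $c_n\psi_n(y)=X^{-1}\mathbb E\,c_n\varphi_n(y+\omega_2)$. Lemma 3.1 and (11) give
$$\big|u_{n+1}(y)-q_n(y)\,\mathbb E\,u_n(y+\theta(y)t_2+\omega_2)\big|\lesssim\min(X^{n-\varepsilon N},X^{-2\varepsilon n})\le X^{-\varepsilon^2N}.$$
For the last inequality, use the first bound when $n\le\varepsilon N/2$ and the second otherwise.

The bound $\|\varphi_N\|_{C^r}\lesssim1$ also gives
$$\|u_N\|\lesssim X^{(1+\varepsilon)N}\Lambda^{-rN}\le X^{-\varepsilon N}.$$

Iterate the recursion $N$ times. Since $0\le q_n\le1$, the errors at most add. The function $u_0$ is a fixed positive multiple of $\gamma\zeta_ie_i$, so Lemma 3.3 implies
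$$150^{-N}\lesssim X^{-\varepsilon^2N}.$$
If $\Lambda^{2\varepsilon^2}>150$, this is false for large $i$. Therefore, for large $\Lambda$,
$$r(V)\le(1+2\varepsilon)\frac{\log X}{\log\Lambda}\le(1+3\varepsilon)\Big(2+\frac{\log(1/\delta)}{\log\Lambda}\Big).$$
Q.E.D.

## 4. AN APPLICATION

Consider a one sector growth model like that of [4], on a compact interval of stocks. The action $a\in[0,s]$ is investment, the reward is $u(s-a)$, and next period's output is $g(a,\omega)$. Let $u$ and $g$ be continuous, and $C^\infty$ for positive consumption and investment, with $u'>0>u''$, $g_{aa}\le0$ and $g_\omega>0$.

Suppose that the plan is interior on a compact interval $K\subset\operatorname{Int}S$, and that the optimal transitions map $K$ into its interior. Then Assumptions 1 to 3 hold. By Theorem 2.1, consumption and investment are $C^\infty$ on $\operatorname{Int}K$ for every productivity shock of dimension one. No smoothness of a density is needed, and no density need exist.

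Theorem 3.1 shows that the dimension hypothesis cannot be lowered in a general theorem for programs with several states. It does not say that every law of lower dimension fails. The examples use two states, a taste shock and a discount factor of order $\Lambda^{-2}$. We do not know whether the threshold is lower when there is a single state or no taste shock.

## APPENDIX

*Proof of Lemma 2.1.* Put $\Theta(\tau)=\tau\|Df_\tau\|_{L^1}\le\sqrt k$ and $\bar\Theta(h)=h^{-1}\int_0^h\Theta$, so that $\eta=h+\bar\Theta$.

(i) Since $\|Df_\tau\|_{L^1}$ is nonincreasing, $\Theta(h)\le2\bar\Theta(h)$. Integration by parts gives
$$\Big|\int\partial_iF\,f_h\Big|\le2\bar\Theta(h)\|F\|/h.$$
The heat equation $\partial_\tau f_\tau=\tau\Delta f_\tau$ gives
$$\Big|\int\partial_iF\,f_h-\int\partial_iF\,d\mu\Big|=\Big|\int_0^h\tau\int D\partial_iF\cdot Df_\tau\;d\tau\Big|\le h\bar\Theta(h)\|D^2F\|.$$
Adding the two bounds proves (i).

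(ii) Let $\mathcal H$ denote differential entropy. De Bruijn's identity and the Cauchy–Schwarz inequality give
$$\frac{d}{d\tau}\mathcal H(f_\tau)=\tau\int\frac{|Df_\tau|^2}{f_\tau}\ge\frac{\Theta(\tau)^2}{\tau}.$$

Let $Y=\omega+hG$, and let $[\,\cdot\,]\in\mathbb Z^k$ be the index of the grid cube of side $h$. The vector $[Y]-[\omega]$ has bounded second moment, and so its Shannon entropy $H$ is bounded uniformly in $h$. In terms of mutual information,
$$\mathcal H(Y)-\mathcal H(hG)=I(\omega;Y)\ge I([\omega];Y)\ge H_h(\mu)-H([Y]-[\omega]).$$
Thus $\mathcal H(f_h)\ge H_h(\mu)+k\log h-O(1)$. Since $\mathcal H(f_1)$ is finite,
$$\int_h^1\Theta(\tau)^2\frac{d\tau}\tau\le(\kappa+o(1))\log(1/h).$$

By Jensen's inequality, $\bar\Theta(\tau)^2\le\int_0^1\Theta(\sigma\tau)^2d\sigma$. So the same bound holds for $\bar\Theta$, after adding $k\int_0^1\log(1/\sigma)\,d\sigma=k$.

Finally, $\tau\bar\Theta(\tau)$ is nondecreasing, so $\bar\Theta(h)\le\lambda\bar\Theta(\tau)$ for $h\le\tau\le\lambda h$. Hence
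$$\sum_{j=1}^n\bar\Theta(\lambda^{-j})^2\le\lambda^2(\kappa+o(1))n .$$
Now use $\eta^2\le2h^2+2\bar\Theta^2$. Q.E.D.

*Proof of Lemma 3.3.* Let
$$\mathcal G=\{y:\ |y|\le1,\ \operatorname{dist}(y,\tau_j\mathbb Z)\ge\tau_j/4\text{ for all }j<i\}.$$
On $\mathcal G$ we have $\theta\le2\theta_i\le w_i/2$. So on this set $\gamma=\zeta_i=1$ and, for $n\le N$, $\hat f(\Lambda^n\theta)\ge1/2$ and $q_n\ge1/50$.

All factors in the expectation are nonnegative. It therefore suffices to find an event of probability at least $3^{-N-i}$ on which $Y_0,\dots,Y_N\in\mathcal G$ and $e_i(Y_N)=1$.

For $j\le i$, let $W_j(m)$ be the sum of the first $m$ draws of $\xi_j-\tau_j$. These walks are independent, and the steps of $W_j$ have size at most $2w_{j-1}$.

Divide time into blocks of length $2^j$. The sum of the $\xi_j$ over a block is symmetric, lies in $\ell_j\mathbb Z$, and vanishes with probability at most $1/3$. Also $2^j\tau_j<\ell_j$. So the displacement of $W_j$ over a block takes each sign with probability at least $1/3$.

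Require a negative displacement whenever the block starts at a nonnegative value of $W_j$, and a positive one otherwise. With probability at least
$$\prod_{j\le i}3^{-(N2^{-j}+1)}\ge3^{-N-i},$$
we then have
$$|W_j(m)|\le2^{j+2}w_{j-1}\qquad\text{for all }j\le i,\ m\le N.\tag{12}$$

Start at $Y_0=N\tau_i+\sum_{j<i}\tau_j/2$, and assume (12). If $Y_0,\dots,Y_{m-1}\in\mathcal G$, then
$$Y_m=N\tau_i+\sum_{j<i}\tau_j/2+\sum_{j\le i}W_j(m)+\text{error},\qquad|\text{error}|\le3Nw_i .$$
Fix $j<i$. The terms $\tau_l/2$ with $l<j$ and $W_l$ with $l\le j$ lie in $\tau_j\mathbb Z$. Apart from $\tau_j/2$, the remaining terms total at most $2^{j+4}w_j<\tau_j/4$ in absolute value. The same estimate applied to all the terms gives $|Y_m|\le16w_0=1$. By induction, $Y_m\in\mathcal G$ for all $m\le N$.

At $m=N$, the term $N\tau_i$ cancels the drift of $W_i$. Hence $Y_N$ is within $3Nw_i\le\tau_i/100$ of $\ell_i\mathbb Z$, and $e_i(Y_N)=1$. Q.E.D.
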